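\documentclass[twoside,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ps}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[The cost of adaptivity in Nesterov's equation]{The exponential cost of adaptivity in Nesterov's differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belotto da Silva and Gazeau proposed to combine Nesterov's vanishing friction with the coordinatewise memory of AdaFom. For a convex loss, their theorem gives the rate $\mathcal O(\ln t/t^2)$ along bounded trajectories, with a constant that depends on the trajectory. We determine how far this guarantee can be improved. Suppose that the gradient is $1$-Lipschitz and that a minimizer lies within distance $1$ of the initial point, and let $\eps$ be the constant added to the memory. We show that trajectories are always bounded and that the error is at most $\exp(C\eps^{-1/5})/t^2$ in every dimension. Our main result is that this constant is unavoidable. There is a smooth convex loss, in dimension $\mathcal O(\eps^{-2/5})$, on which the error stays above a positive constant until time $\exp(c\,\eps^{-1/5})$. Without the memory term, the same equation has error $\mathcal O(\sqrt\eps/t^2)$.
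\end{abstract}

\maketitle

\section{Introduction}

Training a model usually amounts to solving
\[
\min_{\theta\in\R^d}f(\theta)
\]
from evaluations of $\nabla f$. Two devices are commonly added to gradient descent: momentum, and a learning rate adapted to each coordinate. Belotto da Silva and Gazeau \cite{BG} describe both by one system of differential equations with four free coefficients, and they use it to design new methods. One of the designs they recommend, called 2.ii in \cite[\S\S~6.4]{BG}, takes its friction from Nesterov's method and its memory from AdaFom:
\begin{equation}\label{eq:ODE}
\left\{
\begin{aligned}
\dot\theta&=-m/\sqrt{v+\eps},\\
\dot m&=\nabla f(\theta)-\frac rt\,m,\\
\dot v&=\frac qt\left([\nabla f(\theta)]^2-v\right).
\end{aligned}
\right.
\end{equation}
Here $r$ and $q$ are constants, and $q=1$ is the memory of AdaFom. If $f$ is convex, $r>3+q/4$ and the trajectory is bounded, then \cite[Theorem 3.4]{BG} gives
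\begin{equation}\label{eq:old}
f(\theta(t))-\min f=\mathcal O(\ln t/t^2).
\end{equation}
This suggests that adaptivity costs at most a logarithm. However, the constant in \eqref{eq:old} involves the radius of the whole trajectory, and the authors leave open whether their control of the adaptive term is optimal.

We find the worst case of \eqref{eq:ODE} over smooth convex losses, normalized so that the smoothness constant and the initial distance to a minimizer are at most one.
\begin{enumerate}
\item The logarithm and the boundedness hypothesis can both be removed. The error is at most $\exp(C\eps^{-1/5})/t^2$, whatever the dimension.
\item The exponent $1/5$ is optimal. The trajectory can move exponentially far from the minimizer, and it can need a time $\exp(c\,\eps^{-1/5})$ to reach even a fixed accuracy.
\end{enumerate}
The parameter $\eps$, which is usually regarded as a safeguard against division by zero, therefore governs the worst case of the method.

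Section \ref{sec:model} presents the model and its energy functionals. The results are stated in Section \ref{sec:results}. Section \ref{sec:considerations} explains the mechanism behind them and its consequences for the choice of $\eps$. The two main proofs are in Appendices \ref{app:upper} and \ref{app:lower}, which do not depend on each other.

\subsection{Related work}

With $v\equiv0$, system \eqref{eq:ODE} is the equation of Su, Boyd and Cand\`es \cite{SBC} up to a change of time unit. Its error is $\mathcal O(1/t^2)$ for $r\ge3$, with a constant proportional to the squared initial distance. AdaFom was introduced in \cite{CLSH}. Continuous models of adaptive methods were developed in \cite{BG} and, for \textsc{Adam}, in \cite{BB}. To our knowledge, \eqref{eq:old} is the best published guarantee for \eqref{eq:ODE}, and its constant has not been estimated uniformly over smooth convex losses.

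Convex guarantees for adaptive algorithms often assume a bounded domain \cite{DHS,LYC}. Traor\'e and Pauwels \cite{TP} proved that the iterates of \textsc{Adagrad} converge on smooth convex losses without this assumption. They use quasi-Fej\'er monotonicity in a variable metric \cite{CV}, and the last step of our upper bound is a continuous version of that argument. Liu, Nguyen, Ene and Nguyen \cite{LNEN} obtained explicit constants on unbounded domains for \textsc{Adagrad}, and for accelerated variants with a single scalar learning rate.

On the negative side, Attia and Koren \cite{AK} gave a stochastic example in which bounds on the distance travelled by scalar \textsc{Adagrad} must depend polynomially on the inverse of the initial accumulator. Besan\c con and Le \cite{BL} showed that diagonal \textsc{Adagrad} with large steps can diverge on a convex loss that is smooth only in a generalized sense. Our example involves neither noise nor a step size, and its gradient is globally Lipschitz.

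Three ingredients of our construction have precedents. We prescribe the gradients first and recover the loss by smooth convex interpolation \cite{THG}. We raise the memory $v$ by a rapidly oscillating force, as Huffman and Cohen do in a periodic construction for \textsc{Adam} \cite{HC}. Finally, we use oscillations with geometrically spaced frequencies, as in Assouad's embedding of snowflake metrics \cite{As}. Their role here is to make the first oscillation compatible with convexity.

\section{Presentation of the model}\label{sec:model}

\subsection{Compact notation}

Squares, square roots and quotients of vectors are taken coordinatewise, and $\norm\cdot$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on $r$ and $q$ and may change from line to line. We write $X\asymp Y$ when $cY\le X\le CY$.

\subsection{The continuous time model}

We start \eqref{eq:ODE} at $t=0$, with the initial conditions imposed by the poles of its coefficients \cite[\S~5]{BG}:
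\[
\theta(0)=\theta_0,\qquad m(0)=0,\qquad v(0)=[\nabla f(\theta_0)]^2.
\]
The following hypothesis is in force throughout.

\begin{Assumption}\label{ass:coef}
We have $0<\eps\le1$, $q>0$, $r\ge3+q/4$ and $r>1+q/2$.
\end{Assumption}

The last inequality is automatic when $q<8$. In particular, for the memory of AdaFom we cover every $r$ for which \eqref{eq:old} was obtained.

\begin{Assumption}\label{ass:f}
The function $f:\R^d\to\R$ is convex, its gradient is $1$-Lipschitz, and it has a minimizer $\theta_\star$ with $\norm{\theta_0-\theta_\star}\le1$.
\end{Assumption}

The two constants equal to one are a normalization. Indeed, for $L,D>0$ the substitution
\begin{equation}\label{eq:scaling}
f\mapsto \frac{f(D\,\cdot)}{LD^2},\qquad \eps\mapsto\frac{\eps}{L^2D^2},\qquad \theta(t)\mapsto\frac{\theta(\sqrt D\,t)}D
\end{equation}
maps trajectories to trajectories.

\subsection{Basic properties}

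We call \emph{signal} a continuous function $g:[0,\infty)\to\R^d$. Its \emph{response} is defined coordinatewise by
\begin{equation}\label{eq:response}
\begin{gathered}
m(t)=t^{-r}\int_0^tu^rg(u)\,du,\qquad v(t)=qt^{-q}\int_0^tu^{q-1}g(u)^2\,du,\\
\rho=\sqrt{v+\eps},\qquad w=m/\rho,\qquad x(t)=-\int_0^tw(u)\,du .
\end{gathered}
\end{equation}
We refer to $\rho_i$ as the \emph{mass} of coordinate $i$. A curve $\theta$ is a trajectory of \eqref{eq:ODE} exactly when $\theta=\theta_0+x$ for the signal $g=\nabla f(\theta)$.

\begin{lemma}\label{lem:response}
The responses to scalar signals $g,\tilde g$ satisfy:
\begin{enumerate}
\item[(i)] $-\dfrac q{2t}\le\dfrac{\dot\rho}\rho\le\dfrac q{2t}\dfrac{g^2}{\rho^2}$; in particular $t^{q/2}\rho(t)$ is non-decreasing;
\item[(ii)] $|w(t)|\le Ct$;
\item[(iii)] $|w(t)-\tilde w(t)|\le Ct\,\eps^{-1/2}\sup_{[0,t]}|g-\tilde g|$.
\end{enumerate}
\end{lemma}

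\begin{proof}
Part (i) follows from $\dot\rho=q(g^2-v)/(2t\rho)$. By Cauchy--Schwarz,
\[
|m|\le t^{-r}\Big(\int_0^tu^{2r-q+1}du\Big)^{1/2}\Big(\int_0^tu^{q-1}g^2du\Big)^{1/2}\le Ct\rho,
\]
which is (ii). For (iii), write $w-\tilde w=(m-\tilde m)/\tilde\rho+w(\tilde\rho-\rho)/\tilde\rho$. We have $|m-\tilde m|\le t\sup|g-\tilde g|$, and $|\rho-\tilde\rho|\le\sup|g-\tilde g|$ by the triangle inequality in $L^2$.
\end{proof}

By (iii) and Picard iteration, \eqref{eq:ODE} has a unique global solution whenever $\nabla f$ is Lipschitz. By (iii) and Gronwall's lemma, if $1$-Lipschitz gradients converge locally uniformly, then so do the corresponding trajectories.

\subsection{Two energy functionals}

Along a trajectory, put
\[
g=\nabla f(\theta),\qquad \delta=\theta-\theta_\star,\qquad F=f(\theta)-f(\theta_\star),\qquad K=\sum_i\frac{m_i^2}{\rho_i}.
\]
Up to normalization, the two functionals of \cite{BG} are
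\[
E=F+\frac K2,\qquad \cE=t^2E-2t\ps\delta m+(r-1)\sum_i\rho_i\delta_i^2 .
\]

\begin{lemma}\label{lem:energy}
Under Assumption \ref{ass:f} we have
\begin{equation}\label{eq:E}
\dot E\le-3K/t,\qquad K\le1,\qquad\norm g\le1,\qquad \sqrt\eps\le\rho_i\le\sqrt2,
\end{equation}
and
\begin{equation}\label{eq:Lyap}
\cE\ge t^2F+(r-3)\sum_i\rho_i\delta_i^2,\qquad
\dot\cE\le(r-1)\sum_i\dot\rho_i\delta_i^2\le\frac{C\norm g^2}{\eps t}\,\cE .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:response}(i) gives
\[
\dot E=-\frac rtK-\frac12\sum_i\frac{m_i^2}{\rho_i}\frac{\dot\rho_i}{\rho_i}\le-\frac{r-q/4}tK\le-\frac3tK.
\]
Hence $E\le F(0)\le1/2$, and the rest of \eqref{eq:E} follows from $\norm g^2\le2F$. The lower bound on $\cE$ follows from $2t|\ps\delta m|\le2\sum\rho_i\delta_i^2+t^2K/2$. In the derivative of $\cE$ the terms in $\ps\delta m$ cancel, leaving
\[
\dot\cE=2t\big(F-\ps g\delta\big)+\big(t^2\dot E+3tK\big)+(r-1)\sum_i\dot\rho_i\delta_i^2 .
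\]
The first two terms are non-positive. We conclude by Lemma \ref{lem:response}(i) and $r>3$.
\end{proof}

If the memory is switched off, so that $\rho_i\equiv\sqrt\eps$, the same computation gives the classical estimate
\begin{equation}\label{eq:nonadaptive}
F(t)\le(r-1)\sqrt\eps/t^2 .
\end{equation}

\section{Convergence analysis}\label{sec:results}

\subsection{Rate of convergence}

The first result removes the logarithm and the boundedness hypothesis from \eqref{eq:old}.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{ass:coef} and \ref{ass:f}, in any dimension and for all $t\ge0$,
\[
t^2\big(f(\theta(t))-f(\theta_\star)\big)+\norm{\theta(t)-\theta_\star}^2\le\exp\big(C\eps^{-1/5}\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. It shows that after a time $\exp(C\eps^{-1/5})$ too little energy is left to change the masses appreciably. From then on, \eqref{eq:Lyap} loses only a constant factor.

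\begin{remark}[On the order in $t$]
The power $t^{-2}$ cannot be improved uniformly in $f$. Given $T\ge2$, take $\theta_0=1$ and the Huber function on $\R$ with slope $\lambda=\sqrt\eps/T^2$. Since $|w(t)|\le\lambda t/(4\sqrt\eps)$, we have $\theta(T)\ge7/8$, so $f(\theta(T))\ge\frac34\sqrt\eps/T^2$.
\end{remark}

\subsection{A matching lower bound}

\begin{theorem}[Exponentially long stall]\label{thm:lower}
Let $r,q$ satisfy Assumption \ref{ass:coef}. For every sufficiently small $\eps>0$ there are a dimension $d\le C\eps^{-2/5}$, a point $\theta_0\in\R^d$ and a $C^\infty$ function $f$ satisfying Assumption \ref{ass:f}, with a unique minimizer $\theta_\star$, such that
\[
f(\theta(t))-f(\theta_\star)\ge c\qquad\text{for all }\ 0\le t\le\exp\big(c\,\eps^{-1/5}\big).
\]
Moreover $\sup_t\norm{\theta(t)-\theta_\star}\ge\exp(c\,\eps^{-1/5})$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The two theorems together give the following.

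\begin{corollary}\label{cor:sharp}
Fix a sufficiently small $a>0$. Take the supremum, over all dimensions and all $(f,\theta_0)$ satisfying Assumption \ref{ass:f}, of any one of these quantities:
\begin{enumerate}
\item[(I)] the rate constant $\sup_tt^2\big(f(\theta(t))-f(\theta_\star)\big)$;
\item[(II)] the radius $\sup_t\norm{\theta(t)-\theta_\star}$;
\item[(III)] the first time at which $f(\theta(t))-f(\theta_\star)\le a$.
\end{enumerate}
For all sufficiently small $\eps$, this supremum lies between $\exp(c\,\eps^{-1/5})$ and $\exp(C\eps^{-1/5})$.
\end{corollary}

\section{Considerations for adaptive algorithms}\label{sec:considerations}

\subsection{A coordinate can leave while light and return while heavy}\label{ssec:heuristic}

We describe informally the mechanism behind both proofs. Suppose that the error is of order one, and that an energy $\eta\ll1$ is dissipated each time $t$ doubles. This energy can be used in three steps.
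\begin{enumerate}
\item An unused coordinate has mass $\sqrt\eps$. With kinetic energy $\eta$ it travels a distance $R$ away from the minimizer, where $R^2\approx t^2\eta/\sqrt\eps$.
\item A fast oscillation of energy $\eta$ produces gradients of size $\sqrt\eta$. Since the friction is only $r/t$, it lasts long enough to raise the mass of this coordinate to $\sqrt\eta$.
\item A slope $1/R$ in this coordinate now accounts for an error of order one. While $t$ doubles, the heavy coordinate slides down and releases an energy $t^2/(R^2\sqrt\eta)\approx\sqrt\eps\,\eta^{-3/2}$.
\end{enumerate}
The last quantity equals $\eta$ when $\eta=\eps^{1/5}$. The cycle can then be repeated with new coordinates for about $\eps^{-1/5}$ doublings of time. The main difficulty is to obtain all these forces from one convex function, because a slow motion has to feed an oscillation that is exponentially faster.

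\subsection{On the choice of $\eps$}

Let $\nabla f$ be $L$-Lipschitz, let $\norm{\theta_0-\theta_\star}\le D$, and let $\sqrt\eps\le LD$. By \eqref{eq:scaling}, Theorem \ref{thm:upper} reads
\[
f(\theta(t))-f(\theta_\star)\le\frac{LD^3}{t^2}\exp\Big(C\big(LD/\sqrt\eps\,\big)^{2/5}\Big),
\]
and Theorem \ref{thm:lower} shows that the exponent $2/5$ is optimal. Now $LD$ bounds the gradients along the trajectory, so $LD/\sqrt\eps$ measures the range over which the learning rates can adapt. The worst case is thus exponential in a power of that range. A constant learning rate in front of $m/\sqrt{v+\eps}$ only changes the unit of time, and leaves the exponential factor unchanged.

\section{Conclusion and final discussion}

The accelerated adaptive equation \eqref{eq:ODE} has the same order of convergence as Nesterov's equation. Its worst-case constant is $\exp(\Theta(\eps^{-1/5}))$, against $\mathcal O(\sqrt\eps)$ in \eqref{eq:nonadaptive}. An analysis that assumes a bounded trajectory does not see this difference, because the radius of the trajectory is itself of that exponential size.

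Our results concern the differential equation, and we make no claim about its discretizations at a fixed step size. We have not tried to optimize $c$ and $C$, so the lower bound is an asymptotic statement. We also do not know whether it holds in a dimension independent of $\eps$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\chi$ be a $C^1$ function with compact support in $(0,\infty)$, and put $\psi=r\chi/t-\dot\chi$. Since $g=\dot m+rm/t$, integration by parts gives, for every fixed $y\in\R^d$,
\begin{equation}\label{eq:virial}
\int\chi g=\int\psi m,\qquad
\int\chi\ps g{\theta-y}=\int\chi K+\int\psi\ps m{\theta-y}.
\end{equation}

\subsection{The kinetic energy controls the gradient}

\begin{lemma}\label{lem:gK}
For $t\ge1/\eps$ we have $\displaystyle\int_{t+1}^{t+2}\norm g^2\le C\int_t^{t+3}K$.
\end{lemma}

\begin{proof}
On $I=[t,t+3]$, Lemma \ref{lem:response}(i) and \eqref{eq:E} give $|\dot\rho_i/\rho_i|\le q/2$. Hence $\rho_i(u)\asymp\rho_i(s)$ for $u,s\in I$. Let $\chi\ge0$ be a translate of a fixed bump function, supported in $I$, with $\int\chi=1$ and $\chi\ge c$ on $[t+1,t+2]$. Then $|\psi|\le C$. Put $\bar\theta=\int\chi\theta$.

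A convex function with $1$-Lipschitz gradient satisfies
\[
\norm{g(u)-g(s)}^2\le\ps{g(u)-g(s)}{\theta(u)-\theta(s)}.
\]
We integrate against $\chi(u)\chi(s)$ and apply \eqref{eq:virial}:
\[
\int\chi\norm g^2\le\Big\|\int\psi m\Big\|^2+\int\chi K+\int\psi\ps m{\theta-\bar\theta}.
\]
Since $\norm m^2\le\sqrt2K$, the first two terms are at most $C\int_IK$. So is the third, because for $u\in I$
\[
\big|\ps{m(u)}{\theta(u)-\bar\theta}\big|\le\int_I\sum_i\frac{|m_i(u)||m_i(s)|}{\rho_i(s)}\,ds\le C\int_I\sqrt{K(u)K(s)}\,ds.\qedhere
\]
\end{proof}

\subsection{The energy lost when time doubles}

For $n\ge0$ put $t_n=2^{n+2}/\eps$, $I_n=[t_n,t_{n+1}]$ and $a_n=E(t_n)-E(t_{n+1})\ge0$. By \eqref{eq:E} and Lemma \ref{lem:gK},
\begin{equation}\label{eq:dyadic}
\int_{I_n}K\le Ct_na_n,\qquad \int_{I_n}\norm g^2\le Ct_n(a_{n-1}+a_n+a_{n+1}),
\end{equation}
the second inequality for $n\ge1$. With $\gamma=\min\{q,1\}$, define
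\[
A_n=2^{-\gamma n}+\sum_{j=0}^{n+1}2^{-\gamma(n-j)}a_j .
\]

\begin{lemma}\label{lem:key}
For all $n\ge0$ we have $E(t_{n+1})\le CA_n(1+A_n/\eps)^{1/4}$.
\end{lemma}

\begin{proof}
Let $t\in I_n$. In the formula \eqref{eq:response} for $v$, we use $\norm g\le1$ on $[0,t_1]$ and \eqref{eq:dyadic} afterwards. This gives
\[
\rho_i(t)^2\le\eps+C2^{-qn}+C\sum_{j=1}^n2^{-q(n-j)}(a_{j-1}+a_j+a_{j+1})\le\eps+CA_n .
\]
Similarly, $\int_0^tK\le t_0+C\sum_{j\le n}t_ja_j\le Ct_nA_n$. Since $\|\dot\theta\|^2\le K/\sqrt\eps$ and $t_n^2A_n\ge1$,
\[
\norm{\delta(t)}^2\le2+2t\int_0^t\|\dot\theta\|^2\le Ct_n^2A_n/\sqrt\eps .
\]
Take $\chi\ge0$ supported in $I_n$ with $\int\chi=1$, $\chi\le C/t_n$ and $|\psi|\le C/t_n^2$. By monotonicity of $E$, the inequality $F\le\ps g\delta$ and \eqref{eq:virial},
\[
E(t_{n+1})\le\int\chi E\le\frac32\int\chi K+\int|\psi|\norm m\norm\delta .
\]
We have $\norm m^2\le K\max_i\rho_i$ and $\int_{I_n}\sqrt K\le Ct_n\sqrt{a_n}$. The right-hand side is therefore at most
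\[
Ca_n+C\sqrt{a_n}\,(\eps+A_n)^{1/4}\sqrt{A_n}\,\eps^{-1/4},
\]
and $a_n\le A_n$.
\end{proof}

\subsection{End of the proof}

Let $S_n=\sum_{k\ge n}A_k$. Summing the geometric series and using Lemma \ref{lem:key}, we get $S_0\le C$ and
\[
S_n\le CA_n+C\sum_{j\ge n+2}a_j\le CA_n(1+A_n/\eps)^{1/4}.
\]
Suppose that $S_n\ge\eps$. This inequality forces $A_n\ge c\eps$, and then $A_n\ge c\,\eps^{1/5}S_n^{4/5}$. By concavity,
\[
S_n^{1/5}-S_{n+1}^{1/5}\ge\tfrac15S_n^{-4/5}A_n\ge c\,\eps^{1/5}.
\]
Consequently $S_n<\eps$ for some $n\le C\eps^{-1/5}$. For this $n$ put $T=t_{n+1}$, so that $T\le\exp(C\eps^{-1/5})$. By \eqref{eq:dyadic},
\[
\int_T^\infty\frac{\norm g^2}t\,dt\le C\sum_{j\ge n}a_j\le CS_n\le C\eps .
\]
Gronwall's lemma and \eqref{eq:Lyap} give $\cE(t)\le C\cE(T)$ for $t\ge T$. For $t\le T$, \eqref{eq:E} gives $\norm\delta\le1+T\eps^{-1/4}$, whence $\cE(t)\le CT^2/\sqrt\eps$. Thus $\cE\le CT^2/\sqrt\eps$ at all times. The theorem follows from $\cE\ge t^2F+(r-3)\sqrt\eps\norm\delta^2$. \qed

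\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct the signal $g(t)=\nabla f(\theta(t))$ first and the function $f$ afterwards. All signals in this appendix are Lipschitz. Integrals $\int_s^t$ are oriented, and $s>t$ is allowed. For an interval $I$, we write $\tau_I=\tau_I(s,t)$ for the length of the part of $I$ that lies between $s$ and $t$.

\subsection{From a signal to a convex function}

For a signal $g$ with response \eqref{eq:response}, define
\[
z=x-g,\qquad W(t)=\int_0^t\ps g{\dot z},\qquad J(s,t)=\int_s^t\ps{g(u)-g(s)}{\dot z(u)}du .
\]
Note that $\dot z=-w-\dot g$. When several signals are placed on disjoint sets of coordinates, the quantities $J$, $W$ and $\ps gz$ add.

\begin{lemma}\label{lem:realize}
Let $\Phi_0\in\R$, $\theta_\star\in\R^d$ and $\Phi=\Phi_0+W$. Suppose that, for all $s,t\in[0,T]$,
\[
J(s,t)\ge0\qquad\text{and}\qquad0\le\Phi(t)<\ps{g(t)}{z(t)-\theta_\star}.
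\]
Then there is a convex function $f\ge0$ with $1$-Lipschitz gradient which vanishes near $\theta_\star$, and whose trajectory from $\theta_0=0$ satisfies $\theta=x$ and $f(\theta)\ge\Phi$ on $[0,T]$.
\end{lemma}

\begin{proof}
Put $\ell_s(y)=\Phi(s)+\ps{g(s)}{y-z(s)}$ and $\varphi=\max\{0,\max_{s\in[0,T]}\ell_s\}$. We have $\Phi(t)-\ell_s(z(t))=J(s,t)\ge0$. Hence $\varphi(z(t))=\Phi(t)$ and $g(t)\in\partial\varphi(z(t))$. By compactness $\max_s\ell_s(\theta_\star)<0$, so $\varphi$ vanishes near $\theta_\star$.

Let $f(y)=\min_{y'}\{\varphi(y')+\frac12\norm{y-y'}^2\}$ be the Moreau envelope of $\varphi$. It is convex with $1$-Lipschitz gradient, and whenever $g\in\partial\varphi(z)$ it satisfies $f(z+g)=\varphi(z)+\frac12\norm g^2$ and $\nabla f(z+g)=g$; see \cite{BC}. Thus $\nabla f(x(t))=g(t)$, so $x$ is the trajectory, and $f(x(t))\ge\Phi(t)$. Finally, $0\le f\le\varphi$.
\end{proof}

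\subsection{Oscillators}

We first build an oscillation of prescribed frequency $\omega$ and energy $H$, which starts and ends at rest. Given $b\ge1$, $\omega\ge1/b$ and $H>0$, put
\[
\mu=\sqrt\eps+\omega^2H,\qquad\Lambda=\omega^2\mu,\qquad\Gamma=\sqrt{\Lambda H}=\omega\sqrt{H\mu}\le\mu .
\]
These are the orders of magnitude of its mass, stiffness and force. The next lemma allows a memory $v_1$ left by an earlier signal. This means that the mass is computed from $\dot v=\frac qt(g^2-v)$ with $v(t_1)=v_1$. For $v_1=0$ this is the response \eqref{eq:response}.

\begin{lemma}\label{lem:osc}
Suppose that $\Lambda\le1/2$. Let $I=[t_1,t_2]\subset[b,10b]$ have length at least $b$, and let $0\le v_1\le\mu^2$. There is a scalar signal $g$ such that $g$ and $m$ vanish outside $I$, $\rho(t_2)\ge c\mu$, and for all $s,t$
\begin{equation}\label{eq:osc}
\begin{gathered}
J(s,t)\ge\frac{(g(t)-g(s))^2}{4\Lambda}-C\frac Hb\,\tau_I\min\{1,\omega\tau_I\},\\
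|W(t)|+|g(t)z(t)|\le CH .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
On $I$ put $\xi=(t-t_1)/(t_2-t_1)$ and $M=\sqrt{H\mu}\,\xi^4(1-\xi)^4$. Solve
\[
\dot\phi=\sqrt{\Lambda/\rho},\qquad\dot v=\frac qt(g^2-v),\qquad\phi(t_1)=0,\qquad v(t_1)=v_1,
\]
where
\[
g=M\sqrt{\Lambda/\rho}\,\cos\phi+\Big(\dot M+\frac rtM\Big)\sin\phi .
\]
The solution exists on all of $I$ because $\rho\ge\sqrt\eps$. Extend $g$ by zero. Then $m=M\sin\phi$ on $I$, and $m=0$ elsewhere.

\smallskip\noindent\emph{Step 1: $\rho\ge c\mu\xi^3$ on $I$.} This is clear if $\sqrt\eps\ge\mu/2$, so assume that $\omega^2H\ge\mu/2$. Since $t^{q/2}\rho$ is non-decreasing, it suffices to treat a time $t$ at which $0<\xi\le1/2$.

Let $I'=[(t_1+t)/2,t]$, so that $|I'|\asymp b\xi$. On $I'$ we have $\rho\le C\rho(t)$ and $M\ge c\sqrt{H\mu}\,\xi^4$. The increase $\Theta$ of $\phi$ over $I'$ therefore satisfies
\[
\Theta^2\ge c\,b^2\xi^2\Lambda/\rho(t).
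\]
If $\Theta\le2\pi$, then $\rho(t)\ge c\mu\xi^2$, because $b^2\Lambda\ge\mu$.

If $\Theta>2\pi$, then $\sin\phi$ completes at least $c\Theta$ half-periods in $I'$. The total variation of $u^rm(u)$ on $I'$ is then at least $c\,b^r\sqrt{H\mu}\,\xi^4\Theta$. As $(u^rm)'=u^rg$, we obtain $\int_{I'}|g|\ge c\sqrt{H\mu}\,\xi^4\Theta$. By Cauchy--Schwarz,
\[
\rho(t)^2\ge\frac cb\int_{I'}g^2\ge\frac{cH\mu\,\xi^8\Theta^2}{b^2\xi}\ge\frac{cH\mu\Lambda\,\xi^9}{\rho(t)}.
\]
Since $H\mu\Lambda=\omega^2H\mu^2\ge\mu^3/2$, the claim follows.

\smallskip\noindent\emph{Step 2: the motion is nearly harmonic.} We have $|M^{(k)}|\le C\sqrt{H\mu}\,b^{-k}\xi^{4-k}$ for $k=0,1,2$. Step 1 and the inequalities $\omega b\ge1$ and $\Gamma\le\mu$ give, in turn,
\[
\dot\phi\le C\omega\xi^{-3/2},\quad \Lambda|w|\le C\omega\Gamma,\quad|g|\le C\Gamma\xi^{5/2},\quad\rho\le C\mu,\quad\Big|\frac{\dot\rho}\rho\Big|\le\frac C{b\xi}.
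\]
Differentiating $g=\dot m+rm/t$ and using $\dot\phi^2m=\Lambda w$, we find
\[
U:=\dot g+\Lambda w=\ddot M\sin\phi+\Big(2\dot M-\frac{M\dot\rho}{2\rho}\Big)\dot\phi\cos\phi+\frac rt\dot m-\frac r{t^2}m .
\]
Each term is bounded by $C\Gamma/b$. Hence
\begin{equation}\label{eq:oscbounds}
|g|\le C\Gamma,\qquad|\dot g|\le C\omega\Gamma,\qquad|U|\le C\Gamma/b,
\end{equation}
and all three functions vanish outside $I$.

\smallskip\noindent\emph{Step 3: proof of \eqref{eq:osc}.} We have $\dot z=(\Lambda^{-1}-1)\dot g-U/\Lambda$, so
\[
J(s,t)=\frac{\Lambda^{-1}-1}2\big(g(t)-g(s)\big)^2-\frac1\Lambda\int_s^t\big(g(u)-g(s)\big)U(u)\,du .
\]
In the integral, $|g(u)-g(s)|\le C\Gamma\min\{1,\omega\tau_I\}$. Since $\Gamma^2=\Lambda H$ and $\Lambda\le1/2$, this proves the first inequality. The second follows from $W(t)=J(0,t)$ and $|z|\le C\Gamma/\Lambda$.
\end{proof}

The positive term in \eqref{eq:osc} degenerates at the turning points of the oscillation. Two oscillators with shifted phases do not have this defect. For $I=[t_1,t_2]$, write $I^+=[t_1-2b,t_2+2b]$.

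\begin{lemma}\label{lem:pair}
There are constants $c_1\le1\le N_1$ with the following property. Suppose that $\Lambda\le1/2$, $\omega b\ge N_1$ and $I\subset[3b,8b]$. There is a signal in $\R^2$, supported in $I^+$, such that $|W|+|\ps gz|\le CH$ and
\[
J(s,t)\ge P(s,t)-C\frac Hb\,\tau_{I^+}\min\{1,\omega\tau_{I^+}\}.
\]
Here $P\ge0$, and $P(s,t)\ge cH\omega^2(t-s)^2$ whenever $s,t$ lie within distance $b/2$ of $I$ and $\omega|t-s|\le c_1$.
\end{lemma}

\begin{proof}
Let $g_1$ be the signal of Lemma \ref{lem:osc} on $[t_1-\frac32b,t_2+\frac32b]$, with $v_1=0$. Let $g_2(t)=g_1(\kappa t)$, where $\kappa=1-\nu/(\omega b)$ and the constant $0<\nu\le1/30$ is chosen below. Both signals are supported in $I^+$.

By \eqref{eq:response} we have $w_2(t)=w_1(\kappa t)/\kappa$, so $\dot g_2+\kappa^2\Lambda w_2=\kappa U(\kappa t)$. Step 3 of the previous proof therefore applies to $g_2$, with $\kappa^2\Lambda$ in place of $\Lambda$. This gives the two inequalities for $g=(g_1,g_2)$, with $P=\norm{g(t)-g(s)}^2/(4\Lambda)$.

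Let $s,t$ be as in the last assertion. Then $s,t,\kappa s,\kappa t$ lie within distance $b$ of $I$. In that region $M\asymp\sqrt{H\mu}$ and $\rho\asymp\mu$, so
\[
\dot\phi\asymp\omega,\qquad\dot g_1=-B\sin\phi+U,\qquad B=\Lambda M/\rho\asymp\omega\Gamma .
\]
In particular $\phi(s)-\phi(\kappa s)\asymp\nu$. Fix $\nu$ so small that this difference is at most $\pi/2$. Then one of $|\sin\phi(s)|$ and $|\sin\phi(\kappa s)|$ is at least $c$.

If $c_1$ is small enough, the corresponding function $\sin\phi(u)$ or $\sin\phi(\kappa u)$ keeps its sign and stays bounded away from zero for $u$ between $s$ and $t$. If $N_1$ is large enough, \eqref{eq:oscbounds} shows that $|U|\le\frac12B|\sin\phi|$ at these points. Thus $\norm{g(t)-g(s)}\ge c\,\omega\Gamma|t-s|$, as required.
\end{proof}

\subsection{Restoring convexity at small time scales}

From now on put
\[
\eta(t)=\max\{\eps^{1/5},t^{-4/3}\}.
\]
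In this subsection and the next, $b\ge2$ is fixed, $\eta=\eta(b)$ and $\omega_0=\frac12\eta^{-1/4}$. Note that
\begin{equation}\label{eq:eta}
\sqrt\eps\le\eta^{5/2},\qquad1/b\le\eta^{3/4},
\end{equation}
and that at least one of these is an equality. Every oscillator with $\omega\le\omega_0$ and $H\le\eta$ has $\Lambda\le1/2$. For $1\le\alpha\le2$ define the increasing function
\[
\Delta_\alpha(\tau)=\eta\,(\tau/b)^\alpha\min\{1,\omega_0\tau\}^{2-\alpha}.
\]
The oscillator with parameters $(\omega_0,\eta)$ satisfies $J\ge-C\Delta_1(\tau_I)$. The next lemma, applied twice, replaces $\Delta_1$ by $\Delta_2=\eta\tau^2/b^2$.

\begin{lemma}\label{lem:repair}
Let $\alpha\in\{1,3/2\}$, $A\ge1$ and $I\subset[3b,8b]$. If $\eta$ is small enough in terms of $A,r,q$, there is a signal with at most $C\ln b$ coordinates, supported in $I^+$, such that $|W|+|\ps gz|\le C\eta$ and
\[
J(s,t)\ge A\,\Delta_\alpha(\tau_I)-C_A\,\Delta_{\alpha+1/2}(\tau_{I^+}).
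\]
The constant $C_A$ depends only on $A,r,q$.
\end{lemma}

\begin{proof}
Let $A'$ be a sufficiently large constant multiple of $A$, and let $N=\max\{N_1,A'\}$. For small $\eta$ we have $\omega_0b\ge N$. For every $k\ge0$ such that $\omega_k:=2^{-k}\omega_0\ge N/b$, take the pair of Lemma \ref{lem:pair} with frequency $\omega_k$ and energy
\[
H_k=A'\eta\,(\omega_kb)^{-\alpha}\le\eta .
\]
There are at most $C\ln b$ pairs, since $\omega_0\le b^{1/3}$. Also $\sum H_k\le2\eta$, which gives the bound on $|W|+|\ps gz|$.

Write $\tau=\tau_{I^+}$. We have $\min\{1,\omega_k\tau\}\le(\omega_k\tau)^{\alpha-1/2}\min\{1,\omega_0\tau\}^{3/2-\alpha}$. The negative terms in Lemma \ref{lem:pair} therefore have total size at most
\[
CA'\Delta_{\alpha+1/2}(\tau)\sum_k(\omega_kb)^{-1/2}\le CA'\Delta_{\alpha+1/2}(\tau).
\]

It remains to account for $A\Delta_\alpha(\tau_I)$ when $\tau_I>0$. If $|t-s|>c_1b/(2N)$, then $\tau\ge c_1b/(2N)$, so $A\Delta_\alpha(\tau_I)\le CA\eta\le C_A\Delta_{\alpha+1/2}(\tau)$.

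Otherwise $s$ and $t$ lie within distance $b/2$ of $I$. Let $k\ge0$ be the least integer with $\omega_k|t-s|\le c_1$. Either $k=0$ or $\omega_k|t-s|>c_1/2$. In both cases $\omega_k\ge N/b$, and the $k$-th pair has
\[
P(s,t)\ge cA'\eta\Big(\frac{|t-s|}b\Big)^\alpha\big(\omega_k|t-s|\big)^{2-\alpha}\ge cA'\Delta_\alpha(|t-s|)\ge A\Delta_\alpha(\tau_I).\qedhere
\]
\end{proof}

\subsection{One cycle of the construction}

We now carry out the three steps of \S\S~\ref{ssec:heuristic}.

\begin{proposition}\label{prop:block}
There are positive constants $\eta_0,c_0,C_0$ such that, if $\eta=\eta(b)\le\eta_0$, there is a signal with at most $C\ln b$ coordinates, supported in $[b,16b]$, which satisfies for all $s,t\ge0$:
\begin{enumerate}
\item[(a)] $J(s,t)\ge-C_0\,\eta\,\tau_{[b,16b]}^2/b^2$;
\item[(b)] $|W(t)|\le C_0\eta$;
\item[(c)] $\ps{g(t)}{z(t)}\ge c_0\mathbf 1_{[7b,14b]}(t)-C_0\eta$;
\item[(d)] $\norm{x(2b)}\ge c_0b$.
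\end{enumerate}
\end{proposition}

\begin{proof}
Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. The first is non-zero and supported in $[1,2]$. The second is supported in $[6,15]$ and equal to $1$ on $[7,14]$. Put
\[
y_{\rm out}=-\eta^{7/4}\Big(\frac d{dt}+\frac rt\Big)\chi_1(t/b),\qquad y_{\rm in}=\frac{\eta^{3/4}}b\chi_2(t/b),\qquad y=y_{\rm out}+y_{\rm in}.
\]
By \eqref{eq:eta}, $|y_{\rm out}|\le C\eta^{7/4}/b\le C\eta^{5/2}$. The memory $v_1$ that $y_{\rm out}$ leaves at time $5b$ is thus at most $C\eta^5$. Let $\zeta$ be the signal of Lemma \ref{lem:osc} on $[5b,6b]$, with this $v_1$ and with $(\omega,H)=(\omega_0,\eta)$. The lemma applies for small $\eta$, since $\mu\ge\sqrt\eta/4$.

The first two coordinates receive the signal $(y+\zeta,\,y-\zeta)$. As $y\zeta\equiv0$, they have the same mass $\rho$. Let $m_y$ and $m_\zeta$ be the momenta produced by $y$ and $\zeta$. Define $w_y=m_y/\rho$ and $w_\zeta=m_\zeta/\rho$ with this common mass, and then $x_y,z_y,J_y$ and so on. The two coordinates have $w=w_y\pm w_\zeta$, so the cross terms cancel:
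\[
J=2J_y+2J_\zeta,\qquad W=2W_y+2W_\zeta,\qquad\ps gz=2yz_y+2\zeta z_\zeta .
\]

\smallskip\noindent\emph{The oscillation.} By Lemma \ref{lem:osc}, $2J_\zeta\ge-C\Delta_1(\tau_{[5b,6b]})$. On new coordinates, add the signal of Lemma \ref{lem:repair} for $\alpha=1$ and $I=[5b,6b]$, and then the one for $\alpha=3/2$ and $I=[3b,8b]$. Each time, choose $A$ to cancel the preceding negative term. Together with $\zeta$, these signals contribute at least $-C\Delta_2(\tau_{[b,10b]})$ to $J$. They contribute at most $C\eta$ in absolute value to $W$ and to $\ps gz$. It remains to study $y$.

\smallskip\noindent\emph{The outward motion.} On $[0,6b]$ we have $m_y=-\eta^{7/4}\chi_1(t/b)$, which vanishes outside $[b,2b]$. We claim that
\begin{equation}\label{eq:out}
0\le-w_y\le C\eta^{-3/4}\ \text{ on }[b,2b],\qquad R:=x_y(2b)\asymp b\,\eta^{-3/4}.
\end{equation}
If $\sqrt\eps=\eta^{5/2}$, the bound on $w_y$ follows from $\rho\ge\sqrt\eps$. If $b=\eta^{-3/4}$, it follows from Lemma \ref{lem:response}(ii). The lower bound on $R$ holds because $\rho\le C\eta^{5/2}$ on $[b,2b]$. This proves \eqref{eq:out} and (d).

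\smallskip\noindent\emph{The inward motion.} For $t\ge6b$ we have $0\le m_y\le C\eta^{3/4}(b/t)^r$. By Lemmas \ref{lem:osc} and \ref{lem:response}(i), $\rho\ge c\sqrt\eta\,(b/t)^{q/2}$. Since $r-q/2>1$,
\begin{equation}\label{eq:in}
0\le w_y\le C\eta^{1/4}\ \text{ on }[6b,\infty),\qquad\int_{6b}^\infty w_y\le Cb\,\eta^{1/4}.
\end{equation}
For small $\eta$, it follows that $z_y=x_y-y\ge R/2$ on $[2b,\infty)$. Hence $yz_y\ge0$ there, and $yz_y\ge c$ on $[7b,14b]$. On $[b,2b]$, \eqref{eq:out} gives $|yz_y|\le C\eta$. This proves (c). By \eqref{eq:out} and \eqref{eq:in} we also have $|W_y|\le\int|yw_y|+y^2/2\le C\eta$, which proves (b).

\smallskip\noindent\emph{Proof of \textup{(a)}.} Write $\tau=\tau_{[b,16b]}$. We have
\[
J_y(s,t)=\int_s^t\big(y(s)-y(u)\big)w_y(u)\,du-\tfrac12\big(y(t)-y(s)\big)^2 ,
\]
and $|y(s)-y(u)|\le C\eta^{3/4}\tau/b^2$ for $u$ between $s$ and $t$. The last term is therefore at least $-C\eta\tau^2/b^2$. The integral has two parts.

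Consider first $u\ge6b$. This part vanishes if $s,t\ge15b$. Otherwise, either $s,t\le16b$ or $\tau\ge b$. In both cases, by \eqref{eq:in}, the integral of $w_y$ over this range is at most $C\eta^{1/4}\tau$. This part is thus bounded in absolute value by $C\eta\tau^2/b^2$.

Consider next $u\in[b,2b]$. There
\[
y(s)-y(u)=\big(y_{\rm out}(s)-y_{\rm out}(u)\big)+y_{\rm in}(s).
\]
The bracket is bounded by $C\eta^{7/4}\tau/b^2$, so by \eqref{eq:out} it contributes at most $C\eta\tau^2/b^2$ in absolute value. The term $y_{\rm in}(s)\ge0$ contributes only when $t<2b<s$. The integral is then oriented backwards and $w_y\le0$, so this contribution is non-negative. This proves (a).
\end{proof}

\subsection{A slow coordinate}

One more coordinate compensates the negative terms (a) of all cycles at once. For $T\ge b_0\ge3$, put
\[
\mathcal B=\{2^jb_0:\ j\ge0,\ 2^jb_0\le T\},\qquad\Sigma=b_0^{-4/3}+\eps^{1/5}\ln T .
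\]
Then
\begin{equation}\label{eq:Sigma}
\sum_{b\in\mathcal B}\eta(b)+\int_{b_0}^T\frac{\eta(t)}t\,dt\le C\Sigma .
\end{equation}
The constants $c,C$ below do not depend on $b_0$ or $T$.

\begin{lemma}\label{lem:slow}
If $b_0$ is large enough in terms of $r,q$, there is a positive scalar signal $G$ such that, for $s,t\in[0,T]$,
\[
J(s,t)\ge C_0\sum_{b\in\mathcal B}\eta(b)\frac{\tau_{[b,16b]}^2}{b^2},\qquad|W(t)|+|G(t)z(t)|\le C\Sigma,
\]
and $G\ge c\,b_0^{-10/3}$ on $[0,7b_0]$.
\end{lemma}

\begin{proof}
Let $A\ge1$ be a constant, fixed below. Put $a(t)=A\eta(t)/t^2$ for $t\ge b_0$, and $a(t)=a(b_0)$ for $t\le b_0$. Let $v_*(t)$ be the positive root of $v=a(t)\sqrt{v+\eps}$; it is non-increasing in $t$. Define $v=v_*$ on $[0,b_0]$, and afterwards by
\[
\dot v=\frac qt\big(a(t)\sqrt{v+\eps}-v\big).
\]
Put $\rho=\sqrt{v+\eps}$ and $G=\sqrt{a\rho}$. Then $\rho$ is the mass in the response to $G$.

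Wherever $v<v_*$, the function $v-v_*$ is increasing. Hence $v\ge v_*$ at all times, and so $\dot\rho\le0$. It follows that $\rho\le\sqrt\eps+a(b_0)\le2$ once $b_0^2\ge A$. Together with Lemma \ref{lem:response}(i), it also follows that
\begin{equation}\label{eq:G}
1\le-t\dot G/G\le\tfrac53+\tfrac q4\qquad\text{for almost every }t>b_0 .
\end{equation}
On $[0,b_0]$, $G$ is constant and $G\le\rho$, so $G\ge a(b_0)\ge b_0^{-10/3}$. With \eqref{eq:G}, this proves the last assertion.

By \eqref{eq:G}, $G(t)\le G(u)\le(t/u)^{5/3+q/4}G(t)$ for $0<u\le t$. Since $r\ge3+q/4$, we get $m\asymp tG$. Thus
\begin{equation}\label{eq:power}
w\asymp tG/\rho,\qquad Gw\asymp t\,a(t),
\end{equation}
with constants independent of $A$. For large $b_0$ we obtain $|\dot G|\le w/2$, and so $w/2\le-\dot z\le w$.

Both $G$ and $z$ are therefore non-increasing, and
\[
J(s,t)=\iint|\dot G(\sigma)|\,|\dot z(u)|\,d\sigma\,du ,
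\]
where $u$ ranges between $s$ and $t$, and $\sigma$ between $s$ and $u$. For $b\in\mathcal B$, this triangle meets the square $[b,16b]^2$ in a set of area $\tau_{[b,16b]}^2/2$. On that square the integrand is at least $cA\eta(b)/b^2$, by \eqref{eq:G} and \eqref{eq:power}. Each point lies in at most five such squares. This proves the bound on $J$ for a suitable $A$ depending only on $r,q$.

Finally, for $t\le T$, both $|W(t)|$ and $G(t)|x(t)|$ are at most $\int_0^TGw$. By \eqref{eq:power} and \eqref{eq:Sigma}, this integral is at most $C\Sigma$. Also $G^2\le2a(b_0)\le C\Sigma$.
\end{proof}

\subsection{End of the proof}

Take $b_0$ large and $\eps$ small, so that Lemma \ref{lem:slow} applies and $\eta(b_0)\le\eta_0$. Place $G$ on a coordinate with basis vector $e_0$. For each $b\in\mathcal B$, place the signal of Proposition \ref{prop:block} on new coordinates. The total dimension is at most $C(\ln T)^2$. By additivity and \eqref{eq:Sigma}, for $s,t\in[0,T]$,
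\[
J(s,t)\ge0,\qquad|W(t)|\le C_1\Sigma,\qquad\ps{g(t)}{z(t)}\ge c_0\mathbf 1_{[7b_0,T]}(t)-C_1\Sigma,
\]
where $C_1$ depends only on $r,q$.

Now fix $b_0$ and $c_2>0$, depending only on $r,q$, such that $C_1(b_0^{-4/3}+c_2)\le c_0/8$. Set
\[
T=\exp\big(c_2\,\eps^{-1/5}\big),
\]
which exceeds $7b_0$ for small $\eps$. Then $C_1\Sigma\le c_0/8$ and $d\le C\eps^{-2/5}$. By Lemma \ref{lem:slow} there is a constant $D\ge1$, depending only on $r,q$, such that $DG\ge c_0$ on $[0,7b_0]$. Put $\theta_\star=-De_0$ and $\Phi_0=c_0/2$. On $[0,T]$ we then have
\[
\tfrac38c_0\le\Phi\le\tfrac58c_0<\tfrac78c_0\le\ps gz+DG=\ps g{z-\theta_\star}.
\]
Lemma \ref{lem:realize} provides a function $f$ whose trajectory from the origin satisfies $f(\theta(t))-f(\theta_\star)\ge3c_0/8$ on $[0,T]$. Proposition \ref{prop:block}(d), applied to the largest $b\in\mathcal B$ with $2b\le T$, gives $\max_{[0,T]}\norm{\theta-\theta_\star}\ge cT$.

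To make the loss smooth, let $k_\nu$ be a non-negative mollifier supported in the ball of radius $\nu$, and put
\[
f_\nu=(1-\nu)\,f*k_\nu+\tfrac\nu2\norm{\,\cdot-\theta_\star}^2 .
\]
This function is $C^\infty$ and convex, with $1$-Lipschitz gradient. Since $f\ge0$ vanishes near $\theta_\star$, this point is the unique minimizer of $f_\nu$ for small $\nu$. As $\nu\to0$, the functions and their gradients converge locally uniformly to $f$ and $\nabla f$. The trajectories therefore converge uniformly on $[0,T]$, and for small $\nu$ both lower bounds persist with halved constants.

Finally, apply \eqref{eq:scaling} with $L=1$. The initial distance becomes $1$, while $\eps$, times, distances and errors are multiplied by constants that depend only on $r,q$. This proves Theorem \ref{thm:lower}. \qed

\end{document}
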